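# An Elementary Proof of Control Limit Optimality in Risk-Averse Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Fu, and Marcus give conditions for a risk-averse stopping problem with comonotone risk measures and state vectors to have a control limit optimal policy. Their proof passes through the common-factor representation of comonotone random vectors. We replace that representation with a comparison of two realizations of the next state. The resulting proof needs only the definitions and the scalar quantile transform. The printed theorem omits a monotonicity condition on the transitions that its proof uses. We show by a three-state example that the theorem is false without it, and our argument works under the weakest possible form of the condition. We also obtain the companion theorem on componentwise monotone value functions without Strassen's theorem.

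**Index Terms.** Optimal stopping, risk measures, comonotonicity, stochastic monotonicity, control limit policy.

## I. Introduction

A control limit policy decides whether to stop by comparing one coordinate of the state with a threshold. When such a policy is known to be optimal, solving a stopping problem amounts to locating a boundary.

For expected costs, Smith and McCardle [3] describe how value functions inherit monotonicity from the model. Oh and Özer [4] derive control limits from the effect of postponing termination by one period, using the additivity of expectation. Additivity is lost under the nested risk measures of Ruszczyński [2], although many risk measures retain it for comonotone random variables. Bäuerle and Glauner [5] use this property in monotone Markov decision models.

The closest work is that of Ren, Fu, and Marcus [1]. We regard their control limit theorem [1, Theorem 3] as their main result, and we know of no proof other than theirs. They represent the next state as an increasing function of one real random variable [6], [7], compose the costs with that function, and apply the converse of the representation theorem to recover additivity. Their componentwise monotonicity result [1, Theorem 2] rests on Strassen's coupling theorem [8].

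This note makes three contributions.

- **Control limits without a representation theorem.** Two realizations of a comonotone vector are always comparable, and this alone gives the required additivity. Monotonicity is the only coherence axiom used. The argument applies even on ordered spaces where the representation is false.
- **The missing hypothesis.** The last step of the proof of [1, Theorem 3] needs the transitions to preserve monotonicity. Stochastically increasing kernels are assumed in [1, Proposition 2], and both examples following the theorem have them, but the theorem does not list this condition. We restore it and identify exactly how much of it is necessary.
- **Componentwise monotonicity without Strassen's theorem.** After a change of partial order, the componentwise result is a special case of the joint one.

We keep the backward induction on the continuation loss used in [1] and [4]. The description of comonotonicity by totally ordered sets is classical [6], as is the quantile argument in Lemma 1 [9], [10]. Our point is that these elementary facts suffice.

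Section II fixes the model, and Section III treats value functions. Section IV proves the control limit theorem, using only Lemma 1 from Section III. Section V concludes.

## II. The Stopping Model

### A. Dynamic Programming Recursion

The horizon is $T$ and the state space is $\mathcal X\subseteq\mathbb R^n$. In state $x$ at time $t<T$, stopping costs $s_t(x)$. Continuing costs $c_t(x)$ and leads to a random state $\tilde X_{t+1}(x)$ with law $Q_t(\cdot|x)$. Stopping is compulsory at time $T$.

Given the current state, risk is evaluated by a real-valued functional $\rho_t$ on $L^p(\Omega,\mathcal F,P)$. Throughout, $\rho_t$ is *monotone*: $Z\le W$ a.s. implies $\rho_t(Z)\le\rho_t(W)$. Every coherent risk measure qualifies. Write

$$R_tf(x):=\rho_t\big(f(\tilde X_{t+1}(x))\big).$$

As in [1], we take for granted the regularity that makes this expression meaningful: functions to which $R_t$ is applied are measurable, with $f(\tilde X_{t+1}(x))\in L^p$. The value functions satisfy

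$$v_T=s_T,\qquad v_t=\min\{s_t,\;c_t+R_tv_{t+1}\},\tag{1}$$

and a policy that always attains the minimum is optimal [1], [2].

For $t<T$, the *continuation loss* and the *one-step loss* are

$$L_t:=c_t+R_tv_{t+1}-s_t,\qquad M_t:=c_t+R_ts_{t+1}-s_t.$$

Continuing is optimal where $L_t\le0$, stopping is optimal where $L_t\ge0$, and

$$v_t=s_t+\min\{0,L_t\}.\tag{2}$$

### B. Order and Distribution Invariance

"Increasing" and "decreasing" are meant in the weak sense. Given a partial order $\preceq$ on $\mathcal X$, the kernel $Q_t$ is *stochastically increasing* if $x\mapsto\int\phi(y)\,Q_t(dy|x)$ is increasing for every bounded, measurable, increasing $\phi$.

**Assumption 1.** Each $\rho_t$ is distribution-invariant, that is, $\rho_t(Z)$ depends only on the law of $Z$.

As usual for distribution-invariant risk measures, the probability space is understood to carry a random variable $U$ uniform on $(0,1)$. This convention also underlies [1, Lemma 1].

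## III. Monotone Value Functions

### A. An Arbitrary Partial Order

Fix any partial order $\preceq$ on $\mathcal X$.

**Assumption 2.** Each $Q_t$ is stochastically increasing.

**Lemma 1.** Under Assumptions 1 and 2, if $f$ is decreasing, then so is $R_tf$.

*Proof.* Let $x\preceq x'$, and let $F$ and $G$ be the distribution functions of $f(\tilde X_{t+1}(x))$ and $f(\tilde X_{t+1}(x'))$. The indicator of $\{f\le z\}$ is increasing for every $z$, so $F\le G$. The quantile functions therefore satisfy $F^{-1}\ge G^{-1}$. Since $F^{-1}(U)$ and $G^{-1}(U)$ have distribution functions $F$ and $G$,

$$R_tf(x)=\rho_t(F^{-1}(U))\ge\rho_t(G^{-1}(U))=R_tf(x').\qquad\blacksquare$$

The next statement is [1, Theorem 1], with the same induction, for an arbitrary order.

**Theorem 1.** Under Assumptions 1 and 2, if all $c_t$ and $s_t$, including $s_T$, are decreasing, then every $v_t$ is decreasing.

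*Proof.* The function $v_T=s_T$ is decreasing. If $v_{t+1}$ is decreasing, then by Lemma 1 and (1), $v_t$ is a minimum of two decreasing functions. ∎

### B. Selected Coordinates

Let $\mathcal X=\mathcal X_1\times\mathcal X_2$, with a partial order $\preceq_1$ on $\mathcal X_1$. In terms of kernels, the hypotheses of [1, Theorem 2] read as follows.

**Assumption 3.** All $c_t$ and $s_t$ are decreasing in $x_1$. The second component of $\tilde X_{t+1}(x)$ has a law $\mu_t(\cdot|x_2)$ that does not depend on $x_1$. Given that this component equals $y_2$, the law $K_t(\cdot|x_1,x_2,y_2)$ of the first component is stochastically increasing in $x_1$.

**Theorem 2.** Under Assumptions 1 and 3, every $v_t$ is decreasing in $x_1$.

*Proof.* Declare $x\preceq x'$ when $x_1\preceq_1x_1'$ and $x_2=x_2'$. For bounded measurable $\phi$ that is increasing in this order,

$$\int\phi(y)\,Q_t(dy|x)=\int\!\left[\int\phi(y_1,y_2)\,K_t(dy_1|x_1,x_2,y_2)\right]\mu_t(dy_2|x_2).$$

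The bracket is increasing in $x_1$, and the outer measure does not depend on $x_1$. Hence Assumption 2 holds for $\preceq$, and Theorem 1 applies. ∎

This order appears in [11] and [1, Remark 1]. The proof conditions only an ordinary expectation, so it does not matter that $\rho_t$ lacks a tower property.

## IV. Structure of the Optimal Policy

From now on, $\preceq$ is the componentwise order, and $x_{-i}$ denotes $x$ without its $i$-th coordinate.

**Definition 1.** A policy has a *control limit in dimension $i$* if there are thresholds $\bar x_t^i(x_{-i})\in[-\infty,\infty]$ such that, at time $t$, it continues when $x_i>\bar x_t^i(x_{-i})$ and stops when $x_i<\bar x_t^i(x_{-i})$, or vice versa. Either action may be assigned at a threshold.

### A. Control Limits Under Comonotonicity

**Definition 2.** Random variables $Z,W$ are *comonotone* if

$$(Z(\omega)-Z(\omega'))(W(\omega)-W(\omega'))\ge0\quad\text{for all }\omega,\omega'\in\Omega.$$

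The next three conditions are Assumptions 6–8 of [1]. Each is imposed for all $t<T$.

**Assumption 4.** $\rho_t(Z+W)=\rho_t(Z)+\rho_t(W)$ whenever $Z,W$ are comonotone.

**Assumption 5.** For every $x$, the coordinates of $\tilde X_{t+1}(x)$ are pairwise comonotone.

**Assumption 6.** $M_t$ and $s_t$ are decreasing.

The following is [1, Theorem 3] with Assumption 2 restored.

**Theorem 3.** Under Assumptions 1, 2, and 4–6, $L_t$ is decreasing for every $t<T$, and there is an optimal policy with a control limit in every dimension.

*Proof.* **Base case:** $L_{T-1}=M_{T-1}$ is decreasing.

**Induction step:** Let $t\le T-2$ and suppose that $L_{t+1}$ is decreasing. Then $s:=s_{t+1}$ and $g:=\min\{0,L_{t+1}\}$ are decreasing, and $v_{t+1}=s+g$ by (2).

Fix $x$, and let $y,y'$ be two realizations of $\tilde X_{t+1}(x)$. By Assumption 5, no two coordinates of $y-y'$ have opposite signs, so $y\preceq y'$ or $y'\preceq y$. In either case,

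$$(s(y)-s(y'))\,(g(y)-g(y'))\ge0.\tag{3}$$

Thus Assumption 4 gives $R_tv_{t+1}=R_ts+R_tg$, that is,

$$L_t=M_t+R_tg.$$

The first term is decreasing by Assumption 6 and the second by Lemma 1. This completes the induction.

The policy that continues exactly where $L_t\le0$ is optimal. Since $L_t$ is decreasing, it has in each dimension $i$ the control limit

$$\bar x_t^i(x_{-i})=\inf\{x_i:\ (x_i,x_{-i})\in\mathcal X,\ L_t(x_i,x_{-i})\le0\},$$

where $\inf\emptyset=+\infty$. ∎

Inequality (3) replaces both uses of the representation theorem in [1]. Subadditivity plays no role, so the theorem also covers nested value-at-risk.

Moreover, the induction works on any partially ordered state space, provided that the realizations of each $\tilde X_{t+1}(x)$ are pairwise comparable. This is strictly less than having a common factor, as the next example shows.

**Example 1.** Order $[0,1]^2$ lexicographically, and let $X=(X_1,X_2)$ be uniform on it. Any two realizations are comparable, so (3) holds for all decreasing $s,g$.

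Suppose that $X=f(Y)$ for a real random variable $Y$ and a measurable increasing $f=(f_1,f_2)$. Then $f_1$ is an increasing real function, so only countably many of its values are taken more than once. Almost surely $X_1$ avoids these values, and then it determines $Y$ and hence $X_2$. This contradicts the independence of $X_1$ and $X_2$, so no such representation exists. □

### B. Necessity of a Condition on the Transitions

As printed, [1, Theorem 3] assumes only our Assumptions 1 and 4–6, for coherent $\rho_t$. In that form it fails even for expectations.

**Example 2.** Take $\mathcal X=\{0,1,2\}$, $T=2$, $\rho_t=\mathbb E$, and

$$s_0=s_1=s_2=0,\qquad c_0=1,\qquad c_1(x)=-x.$$

In each period, state $1$ moves to $2$, and states $0$ and $2$ move to $0$. Assumptions 1, 4, and 5 are immediate, and Assumption 6 holds because $M_t=c_t$. However, $v_1(x)=-x$, so

$$(L_0(0),L_0(1),L_0(2))=(1,-1,1).$$

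The unique optimal actions at time $0$ are stop, continue, and stop. No control limit policy of either orientation is optimal. □

Our proof loses no generality in repairing the statement. Assumptions 1 and 2 enter only through the following property, for $t\le T-2$:

$$g\le0\text{ decreasing}\ \Longrightarrow\ R_tg\text{ decreasing}.\tag{4}$$

The last sentence of the proof in [1] uses the same property, and the conclusion itself forces it.

**Proposition 1.** Fix kernels and risk measures satisfying Assumptions 4 and 5. The continuation losses are decreasing, for every starting time and all costs satisfying Assumption 6, if and only if (4) holds for every $t\le T-2$.

*Proof.* For sufficiency, use (4) in place of Lemma 1 in the proof of Theorem 3.

For necessity, fix $t\le T-2$ and a decreasing $g\le0$. Start the problem at time $t$, take $c_{t+1}=g$, and set all other costs to zero. Assumption 4 gives $\rho_k(0)=0$, so $M_k=c_k$ for each $k$ and Assumption 6 holds. By (1), $v_{t+2}=0$ and $v_{t+1}=g$. Hence $R_tg=L_t$ is decreasing. ∎

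### C. The One-Step Look-Ahead Rule

For completeness we include the remaining theorem of [1], its Theorem 4, which is a risk-averse form of the monotone case of Chow and Robbins [12]. The induction is that of [1], except that the bound $L_t\le M_t$ is obtained without subadditivity.

**Theorem 4.** Suppose that, for $t\le T-2$, $M_t(x)\ge0$ implies $M_{t+1}(\tilde X_{t+1}(x))\ge0$ a.s. Then $L_t$ and $M_t$ have the same sign, and it is optimal to stop exactly where $M_t\ge0$.

*Proof.* Since $v_{t+1}\le s_{t+1}$, we have $L_t\le M_t$. It therefore suffices to prove equality wherever $M_t\ge0$. This is clear at time $T-1$. Suppose it holds at time $t+1$, and let $M_t(x)\ge0$. Then almost surely $L_{t+1}=M_{t+1}\ge0$ at $\tilde X_{t+1}(x)$, so $v_{t+1}=s_{t+1}$ there by (2). Hence $L_t(x)=M_t(x)$. ∎

## V. Conclusions

The control limit theorem of [1] follows from two properties of the operator $R_t$. It is additive on decreasing functions, because any two realizations of the next state are comparable. It also preserves decreasing functions, which requires a condition on the transitions that cannot be omitted. The second property alone gives both monotonicity theorems for the value function. Neither the common-factor representation nor Strassen's theorem is needed.
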